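# SST: Approximating Every Dense Layer to Fixed Accuracy with $O(n^2/\log n)$ Operations on Fixed Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured linear layer fixes its computation graph in advance and learns only the numbers on its edges. Representing all $n\times n$ matrices in this way takes $n^2$ parameters. We show that approximating them is cheaper by an unbounded factor.

We introduce the Stacked Sketch Transform (SST), which alternates fixed sketches with small blocks of tied integer weights. One SST with $O(n^2\log(1/\varepsilon)/\log n)$ parameters and operations approximates every matrix of spectral norm at most 1 to spectral error $\varepsilon\le1/2$. If at most $L\le n$ trainable weights may lie on a path and $\varepsilon\le 1/32$, the optimal numbers of parameters and of operations are both $\Theta(n^2\log(1/\varepsilon)/\log(L/\varepsilon))$. At $L=n$, even wiring chosen after seeing the matrix cannot improve this order.

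For i.i.d. Gaussian weights and any fixed budget of $R$ bits per entry, SST also approaches Shannon's distortion $2^{-2R}$. It does so with $O(Rn^2/\log n)$ operations, multiplying directly by the stored integers.

The results are asymptotic and count exact real arithmetic. The optimal constructions apply their sketches with Strassen's algorithm; without it we prove a saving of $\log\log n$. Our search for the parameters is exhaustive, and is polynomial only for $L=O(\log n)$.

## 1 Introduction

Multiplication by learned matrices dominates the cost of inference in large models. Many replacements for dense matrices have been proposed, including hashed weights [2], products of diagonal and circulant matrices [3], and butterfly and Monarch matrices [5, 6]. Their wiring does not depend on the weights. This makes them differentiable, and it lets one kernel serve every model.

The Sketch Structured Transform (SS1) of Saedi et al. [1] is such a layer. Each group of neurons reads its own fixed sketch of the input and multiplies it by a small trainable block. The authors project pre-trained matrices onto SS1, and they show that sketching with quantization can beat either method alone. They do not analyze expressivity, and they leave open whether sketched layers offer more quality per unit of computation than dense ones.

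We study the strongest form of that question. *Can a single layer with $o(n^2)$ operations stand in for every dense $n\times n$ layer?* A dimension count rules out exact representation. One SS1 layer also fails approximately, since its matrices form a linear subspace. We show that stacks of sketched layers succeed, and we determine the optimal saving up to a constant factor.

The key idea is that depth makes the low-order digits of a weight useful. In a product of $\ell$ nearly orthogonal factors, unrelated perturbations of relative size $\tau$ add up to about $\tau\sqrt\ell$. Digits that barely affect one factor can therefore change the product completely. Each weight then carries $\Theta(\log\ell)$ useful bits and still costs $O(1)$ operations. A matrix at fixed accuracy is described by $\Theta(n^2)$ bits, which suggests that $n^2/\log\ell$ weights suffice.

Our findings are as follows, with $L$ denoting the largest number of trainable weights on a path.

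- For large $L\le n$, one fixed layer of size $O(n^2\log(1/\varepsilon)/\log L)$ approximates every matrix of norm at most 1 to spectral error $\varepsilon$ (Theorem 1).
- For $\varepsilon\le1/32$, the better of this layer and the dense layer is optimal up to a constant factor. At $L=n$ this remains true against weight-dependent wiring (Theorem 2).
- For Gaussian weights at a fixed bit rate, quantized stacks attain the optimal memory, including its leading constant, together with the optimal order of operations (Theorem 3).
- Without fast matrix multiplication, sums of butterflies attain the same size bound as Theorem 1 for $L\le\log_2 n$ (Theorem 4).

## 2 Related Work and Background

**Universal structured layers:** Products of $O(n)$ diagonal and circulant matrices represent all complex matrices [4], which is the basis for ACDC [3]. Kaleidoscope matrices represent any matrix with $s\ge n$ nonzeros using $O(s\log n)$ parameters [5]. These results give exact or arbitrarily accurate representations, so they need at least $n^2$ parameters for general matrices. We know of no earlier fixed layer of size $o(n^2)$ that approximates all matrices to small constant relative error.

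**Weight-dependent wiring:** Lupanov's method [7] and the Mailman algorithm [8] multiply by a matrix over a fixed finite alphabet in $O(n^2/\log n)$ operations. Linear computation coding [9] develops a lossy version for real matrices. These methods store the matrix in the wiring, where each connection records about $\log n$ bits. Simulating that wiring by [5] costs a factor $\log n$ and cancels the saving. Frerix and Bruna [10] show by counting that approximating a typical orthogonal matrix takes $\Omega(n^2/\log n)$ Givens rotations.

**Quantization:** Sparse regression codes attain the Gaussian distortion-rate function [11], and trellis quantizers come close to it for model weights [12]. Used in the standard way, they decode the weights and then perform $n^2$ multiplications. The theorem in [1] on sketching with quantization bounds the variance of one inner product.

**Information and depth:** Deep ReLU networks can extract many bits from one weight [13], using nonlinearities that a linear layer lacks. Our logarithmic gain is closer to the factor $\sqrt{\log \ell}$ in the ground state energy of a spherical spin glass of degree $\ell$ [14].

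Our proofs borrow stagewise fitting from [9, 11], a trace comparison in the style of [15], and random self-reduction as in [16]. Batching a fixed sketch through fast matrix multiplication appears in [17]. Our lower bounds use the standard method of counting sign patterns [21].

### 2.1 Background on linear circuits required for SST

**Layers:** A *layer* is a directed acyclic graph with $n$ inputs and $n$ outputs. Each non-input node computes a weighted sum over its incoming edges. An edge weight is either a fixed real constant or one of $P$ *parameters* $\theta_1,\dots,\theta_P$. Several edges may share a parameter. The layer computes $x\mapsto\widehat W(\theta)x$.

The *size* is the number of edges, which is the number of multiply-adds for one input vector. Thus $P$ is at most the size. The *trainable depth* is the largest number of parameter edges on a path. If it is at most $L$, the entries of $\widehat W(\theta)$ are polynomials of degree at most $L$. Dense layers and SS1 have trainable depth 1.

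**Universality:** Write $\|\cdot\|$ for the spectral norm. A layer is *$\varepsilon$-universal* if for every $W\in\mathbb R^{n\times n}$ with $\|W\|\le1$ there is a $\theta$ with $\|W-\widehat W(\theta)\|\le\varepsilon$.

**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, with Frobenius norm $\|\cdot\|_F$. The subgaussian norm of a random variable $Y$ is $\|Y\|_{\psi_2}=\inf\{t:\mathbb E e^{Y^2/t^2}\le2\}$. Unmarked logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses.

## 3 Stacked Sketch Transform (SST)

### 3.1 Parameter sharing in SST

Fix an alphabet size $q=2^b$ and set
$$\ell=q^7,\qquad m=\ell^{15},\qquad w=\ell^{18},\qquad \lambda=q^{-3}m^{-1/2}.$$
We have not optimized these exponents.

**Blocks:** Let $Z$ be an $m\times m$ skew-symmetric matrix. Each entry above its diagonal is $\lambda z$, where $z\in\{\pm1,\pm3,\dots,\pm(q-1)\}$ is a $b$-bit parameter. The corresponding *block* is $I+Z+Z^2/2$. It is applied by multiplying by $Z$ twice. It is nearly orthogonal when $Z$ is small, because
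$$(I+Z+Z^2/2)^\top(I+Z+Z^2/2)=I+(Z^\top Z)^2/4. \tag{1}$$

**Stacks:** Let $D_1,\dots,D_\ell$ be $w\times w$ block-diagonal matrices, each made of $w/m$ blocks with their own parameters. Let $S_1,\dots,S_{\ell-1}$ be fixed orthogonal matrices. A *stack* is
$$V=D_\ell S_{\ell-1}D_{\ell-1}\cdots S_1D_1 .$$
As in SS1, each group of $m$ neurons reads its own sketch, here $m$ rows of $S_i$. A stack has $p=\ell w(m-1)/2$ parameters, so
$$p\le w^2/(2\ell^2). \tag{2}$$

### 3.2 Tiles and coalescing

We cut a large matrix into $w\times w$ tiles and give each tile the form
$$\alpha\sum_{t=1}^T\gamma_t\,A_tV_tB_t. \tag{3}$$
The stacks $V_t$ and the integer gains $\gamma_t$ belong to the tile. The scalar $\alpha$, the $w\times w$ matrices $A_t,B_t$ and the sketches $S_i$ are fixed and common to all tiles.

We evaluate all tiles in lockstep, so each fixed matrix acts on a batch of vectors, one per tile. Strassen's algorithm [18] applies a fixed $w\times w$ matrix to $w$ vectors by a linear circuit with $O(w^{\log_27})$ fixed edges. If there are at least $w$ tiles, the cost per vector is $O(w^{1.81})$. This is $O(wm)$, since $m=w^{5/6}$.

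Each term of (3) contains $\ell+1$ fixed matrices and $\ell$ block-diagonal ones. Hence, for at least $w$ tiles,
$$\text{size per tile}=O(Tp),\qquad\text{trainable depth}\le2\ell+1. \tag{4}$$
The batch comes from the tiles, so (4) holds for a single input vector.

### 3.3 SST projection from a pre-trained matrix

Given $W$ with $\|W\|\le1$, one round of projection has three steps.

1. Compute an orthogonal polar factor $U$ of $W$.
2. Draw a tall Gaussian matrix $G$ with $G^\top G\approx I$. Then $U\approx(UG^\top)G$, and each of the two factors has i.i.d. Gaussian entries.
3. Replace every tile of the two factors by a nearby matrix of the form (3). Random signs make the errors symmetric.

Subtracting half of the resulting product from $W$ leaves a residual of norm at most $5/8$. We rescale the residual and repeat $O(\log(1/\varepsilon))$ times. The matrix $G$ is used only during projection.

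## 4 Theoretical aspects of SST

All proofs are in Appendix A.

**One fixed layer approximates every matrix:** Our main result is the following.

**Theorem 1.** *There are absolute constants $C,L_0$ such that for $L_0\le L\le n$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-universal layer of trainable depth at most $L$ and size at most*
$$C\,\frac{n^2\log(1/\varepsilon)}{\log L}.$$
*Its parameters can be restricted to integers of absolute value at most $L$. They then occupy $O(n^2\log(1/\varepsilon))$ bits.*

A spectral guarantee carries over to nonlinear networks. Consider a network with $D$ layers of width $n$, no biases, weight matrices of norm at most 1, and 1-Lipschitz activations that fix 0. Replace each matrix using Theorem 1 with $L=n$ and accuracy $\varepsilon/(2D)$. By induction on the layers, the output on any $x$ changes by at most
$$\big((1+\tfrac{\varepsilon}{2D})^D-1\big)\|x\|\le\varepsilon\|x\|.$$
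The resulting architecture is independent of the weights and uses $O(Dn^2\log(D/\varepsilon)/\log n)$ operations.

**The saving is optimal:** The next bounds allow arbitrary real parameters and arbitrary tying.

**Theorem 2.** *Let $0<\varepsilon\le1/32$ and $L\ge1$.*

*(a) Every $\varepsilon$-universal layer of trainable depth at most $L$ has at least $c\,n^2\log(1/\varepsilon)/\log(L/\varepsilon)$ parameters.*

*(b) Even if the graph and all edge weights may depend on $W$, some $W$ with $\|W\|\le1$ requires $c\,n^2\log(1/\varepsilon)/\log(n/\varepsilon)$ edges for spectral error $\varepsilon$.*

We use Theorem 1 when $L\ge\max(L_0,1/\varepsilon)$, and the dense layer otherwise. For $1\le L\le n$ and $\varepsilon\le1/32$, the least size and the least parameter count of an $\varepsilon$-universal layer of trainable depth at most $L$ are therefore both
$$\Theta\!\left(\frac{n^2\log(1/\varepsilon)}{\log(L/\varepsilon)}\right).$$
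By part (b), fixing the wiring costs only a constant factor in the worst case.

**Quantization with stacked sketches reaches the Shannon limit:** Theorem 1 uses the right order of bits. For Gaussian weights we also obtain the exact constant.

**Theorem 3.** *Let $R,\eta>0$, and let $W$ have i.i.d. $N(0,1)$ entries. For $L_0(R,\eta)\le L\le n$ there is a layer of trainable depth at most $L$ and size at most $CRn^2/\log L$ with the following properties. Each of its $P$ parameters ranges over $2^b$ equally spaced integers, $bP\le Rn^2$, and*
$$\mathbb E\min_\theta\|W-\widehat W(\theta)\|_F^2\le(2^{-R}+\eta)^2n^2. \tag{5}$$
*Conversely, no layer with at most $2^{Rn^2}$ parameter settings has expected squared error below $2^{-2R}n^2$. If $2^{-R}+\eta<1$, any layer of trainable depth at most $L$ that satisfies (5), even with real parameters, has $P\ge c(R,\eta)\,n^2/\log L$.*

Neither a single sketched layer nor scalar quantization achieves this. A layer of trainable depth 1 ranges over an affine subspace, so its error is at least $n^2-P$. A dense layer with one-bit weights has error at least $(1-2/\pi)n^2\approx0.36n^2$ and uses $n^2$ operations. With the same memory, SST approaches $0.25n^2$ using $O(n^2/\log n)$ operations.

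**An unbounded saving without fast matrix multiplication:** For moderate depth, the stacks can be replaced by butterflies, which need no interior sketches.

**Theorem 4.** *For $L_0\le L\le\log_2n$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-universal layer of trainable depth at most $L$ and size $O(n^2\log(1/\varepsilon)/\log L)$ built only from sums, scalings, butterflies of plane rotations, and fixed dense blocks applied by the ordinary algorithm.*

**Limitations:** These are results on expressivity and arithmetic complexity. The constants are very large, and we claim no gain in wall-clock time. The sketches are dense orthogonal matrices, whereas those of SS1 are hashed. They are obtained by a probabilistic argument. Fixed constants and activations are exact reals, and the bit counts cover only the data that depends on $W$.

Projection searches over $e^{O(L)}$ candidates per tile. This is polynomial in $n$ for $L=O(\log n)$, where the saving is $\log\log n$. We do not prove that the full $\log n$ saving can be found efficiently, or that it can be obtained without fast matrix multiplication.

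## 5 Conclusion

Sketched layers, once stacked, offer more accuracy per operation than dense layers, with no structural assumption on the target matrix. At fixed small accuracy the optimal gain is logarithmic in the trainable depth, up to a maximum of order $\log n$. For Gaussian weights, the same stacks are also asymptotically optimal quantizers.

## A Theoretical Results

### A.1 Standard tools

**(F1) Haar concentration** [19, Theorem 5.17]. Let $w\ge3$, and take independent uniform elements of $SO(w)$ or of its coset in $O(w)$. Let $f$ be a function of them that is $K$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then
$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cwt^2/K^2}.$$
For one such element $S$ and any fixed $X$, we also have $\mathbb E\,SXS^\top=(\operatorname{tr}X/w)I$.

**(F2) Gaussian maxima** [20, Chapter 7]. Let $g_1,\dots,g_M$ be centered and jointly Gaussian, with $M\ge2$. If their variances are at most $\sigma^2$, then $\mathbb E\max g_i\le\sigma\sqrt{2\log M}$. If $\mathbb E(g_i-g_j)^2\ge2\sigma^2$ for all $i\ne j$, the Sudakov–Fernique inequality gives $\mathbb E\max g_i\ge a_M\sigma\sqrt{2\log M}$. Here $a_M\ge c$, and $a_M\to1$ as $M\to\infty$.

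**(F3) Random matrices** [20, Chapters 4 and 7].

- A $k\times k'$ matrix with independent centered entries of $\psi_2$ norm at most $\psi$ has norm at most $C\psi(\sqrt k+\sqrt{k'}+t)$ with probability at least $1-2e^{-t^2}$.
- A standard Gaussian $w\times w$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le2\sqrt w$, $\mathbb E\|\Gamma\|^2\le5w$, and $\Pr(\|\Gamma\|>2\sqrt w+t)\le e^{-t^2/2}$.
- If $G$ is $N\times n$ with i.i.d. $N(0,1/N)$ entries and $N\ge n$, then $\mathbb E\|G^\top G-I\|\le C\sqrt{n/N}$.

**(F4) Matrix sums** (symmetrization and [22, Theorem 4.1.1]). For independent $w\times w$ matrices with $w\ge2$ and $\mathbb E\|Y_t\|^4\le C$,
$$\mathbb E\Big\|\sum_{t\le T}(Y_t-\mathbb EY_t)\Big\|^4\le C(T\log w)^2.$$

**(F5) Warren's bound** [21]. A list of $N\ge P$ real polynomials of degree at most $L$ in $P$ variables takes at most $(8eLN/P)^P$ sign patterns in $\{-,0,+\}^N$.

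**(F6) Shannon's converse** [23, Chapter 10]. For a standard Gaussian $g\in\mathbb R^d$ and a set $\mathcal Q$ of $M$ points, $\mathbb E\operatorname{dist}(g,\mathcal Q)^2\ge d\,M^{-2/d}$.

### A.2 Almost every bit of a stack is useful

**Lemma 1.** *Let $0<\delta\le1/10$ and $q\ge q_0(\delta)$. There are sketches $S_1,\dots,S_{\ell-1}$ and a set $\mathcal C$ of $M$ stacks such that:*

1. *$(1-\delta)\,p\log q\le\log M\le p\log q$;*
2. *all singular values of each $V\in\mathcal C$ lie in $[1,1+\delta]$;*
3. *$\langle V,V'\rangle\le\delta w$ for distinct $V,V'\in\mathcal C$.*

*Proof.* By (F3), a uniformly random choice of $Z$ satisfies $\|Z\|\le a:=Cq^{-2}$ with probability at least $1/2$. Call a word of $p$ parameters *admissible* if all of its matrices $Z$ satisfy this bound. There are at most $p$ blocks, so at least $2^{-p}q^p$ words are admissible.

A Hamming ball of radius $\delta p/2$ contains at most $2^pq^{\delta p/2}$ words. Greedy selection therefore gives
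$$M\ge4^{-p}q^{(1-\delta/2)p}\ge q^{(1-\delta)p}$$
admissible words at pairwise Hamming distance at least $\delta p/2$.

By (1), the squared singular values of each $D_i$ lie in $[1,1+a^4/4]$. Since $\ell a^4=O(1/q)$, property 2 holds for any orthogonal sketches.

Fix two of the selected words. For corresponding blocks, $\|Z^2-Z'^2\|_F\le2a\|Z-Z'\|_F$. The blocks are therefore at Frobenius distance at least $\|Z-Z'\|_F/2$. Each differing parameter changes two entries of $Z$ by at least $2\lambda$, so
$$\sum_i\|D_i-D_i'\|_F^2\ge\delta p\lambda^2\ge\delta qw/4. \tag{6}$$
All factors are close to $I$, so their inner products are positive. Expanding $\|D_i-D_i'\|_F^2$ gives
$$0<\frac{\langle D_i,D_i'\rangle}{w}\le1+\frac{a^4}4-\frac{\|D_i-D_i'\|_F^2}{2w}.$$

Draw the $S_i$ independently and uniformly from $SO(w)$. Integrating them out one at a time with (F1), and using (6), we get
$$\frac{\mathbb E\langle V,V'\rangle}{w}=\prod_i\frac{\langle D_i,D_i'\rangle}{w}\le\exp\big(O(1/q)-\delta q/8\big)\le\delta/2.$$

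Replacing one $S_i$ by another rotation at Frobenius distance $\tau$ moves each of $V,V'$ by at most $2\tau$. Both have Frobenius norm at most $2\sqrt w$. Thus $\langle V,V'\rangle$ is $8\sqrt{w\ell}$-Lipschitz in the sketches. By (F1), it exceeds $\delta w$ with probability at most $2\exp(-c\delta^2w^2/\ell)$.

By (2), there are at most $\exp(w^2\log q/\ell^2)$ pairs of words. For large $q$, some choice of sketches therefore gives property 3 for all pairs. The selected words then give distinct matrices, and property 1 follows. ∎

### A.3 Approximating one tile in spectral norm

Call a set $\mathcal C$ of $M\ge2$ matrices of size $w\times w$ *separated* if $\|V\|\le2$ and $\|V-V'\|_F^2\ge w/4$ for all distinct $V,V'\in\mathcal C$. The set in Lemma 1 is separated.

**Lemma 2.** *Let $\mathcal C$ be separated, $w\ge3$ and $0<\eta<1$. There are $T\le Cw^2/(\eta^2\log M)$ and $\alpha>0$ with the following property. Let $A_t,B_t$ be independent and uniform in $O(w)$, and put*
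$$\mathcal S=\Big\{\alpha\sum_{t=1}^TA_tV_tB_t:\ V_t\in\mathcal C\Big\}.$$
*For each fixed $X$ with $\|X\|\le1$, the spectral distance from $X$ to $\mathcal S$ has $\psi_2$ norm at most $C\eta$.*

*Proof.* Let $h(H)=\max_{V\in\mathcal C}\langle V,H\rangle$, and let $\rho=\mathbb Eh(H)/w$ for $H$ uniform in $O(w)$. Then $\rho\le2$.

**A lower bound on $\rho$.** Define $\phi(Y)=\mathbb E\,h(AYB)$ for independent uniform $A,B\in O(w)$. This function is convex and positively homogeneous, and it equals $\rho w$ on $O(w)$. The convex hull of $O(w)$ is the spectral unit ball, so $\phi(Y)\le\rho w\|Y\|$. For a standard Gaussian $\Gamma$, (F2) and (F3) give
$$c\sqrt{w\log M}\le\mathbb Eh(\Gamma)=\mathbb E\phi(\Gamma)\le2\rho w^{3/2}.$$
Thus $\rho\ge c\sqrt{\log M}/w$. Set $T=\lceil4/(\eta\rho)^2\rceil$ and $\alpha=1/(\rho T)$. This $T$ obeys the stated bound.

**Reduction to orthogonal targets.** Every number in $[0,1]$ is within $2/T$ of an average of $T$ signs. Apply this to the singular values of $X$. We obtain orthogonal matrices $U_1,\dots,U_T$ with
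$$\Big\|X-\frac1T\sum_tU_t\Big\|\le\frac2T\le2\eta.$$

**Selection.** Put $H_t=A_t^\top U_tB_t^\top$. This matrix is uniform in $O(w)$ and independent of $A_t$. Choose $V_t\in\mathcal C$ to maximize $\langle V,H_t\rangle$, breaking ties by a fixed order. Then
$$Y_t:=A_tV_tB_t=A_t\,(V_tH_t^\top)\,A_t^\top U_t.$$

Fix unit vectors $x,y$ and condition on $H_t$. The function $x^\top Y_ty$ is 4-Lipschitz in $A_t$. On either component of $O(w)$, its mean is $(h(H_t)/w)\,x^\top U_ty$. By (F1), its deviation from this mean has $\psi_2$ norm at most $C/\sqrt w$.

The function $h$ is $2\sqrt w$-Lipschitz. Its means on the two components differ by at most 4, because negating one row of $H$ changes $h$ by at most 4. So (F1) gives $\|h(H_t)/w-\rho\|_{\psi_2}\le C/w$.

It follows that the variables $x^\top(Y_t-\rho U_t)y$ are independent and centered, with $\psi_2$ norm at most $C/\sqrt w$. Their sum has $\psi_2$ norm at most $C\sqrt{T/w}$. Take a union bound over $x,y$ in a $1/4$-net of the sphere of size at most $9^w$. It shows that $\|\sum_t(Y_t-\rho U_t)\|$ has $\psi_2$ norm at most $C\sqrt T$. Multiplying by $\alpha$ gives $C/(\rho\sqrt T)\le C\eta$. ∎

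### A.4 From tiles to all matrices

**Lemma 3.** *There are absolute integers $\kappa,w_0$ such that the following holds. Let $\mathcal C$ be separated, $w\ge w_0$, and let $n$ be a multiple of $w$ with $n/w\ge\log n$. There are $T\le Cw^2/\log M$ and fixed $\alpha,A_t,B_t$ such that every $U\in O(n)$ satisfies*
$$\|U-\widehat F\widehat G\|\le1/4$$
*for some $\widehat F\in\mathbb R^{n\times\kappa n}$ and $\widehat G\in\mathbb R^{\kappa n\times n}$. All tiles of $\widehat F$ and $\widehat G$ have the form (3), with $V_t\in\mathcal C$ and $\gamma_t\in\{-1,0,1\}$.*

*Proof.* Let $N=\kappa n$ and $s=3\sqrt{w/N}$. Take $\mathcal S$ from Lemma 2, with $\eta$ to be chosen. For a tile $X$, let $Q(X)$ be a nearest point of $s\mathcal S\cup\{0\}$ in spectral norm. Put $e(X)=\|Q(X)-X\|$, so that $e(X)\le\|X\|$.

**Fixing the layer.** Let $X$ have i.i.d. $N(0,1/N)$ entries. By (F3), $\Pr(\|X\|>ts)\le e^{-wt^2/2}$ for $t\ge1$. Hence $\|X\|\mathbf 1\{\|X\|>s\}$ has $\psi_2$ norm at most $Cs/\sqrt w$. When $\|X\|\le s$, apply Lemma 2 to $X/s$. Together these give
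$$\mathbb E\exp(e(X)^2/\psi^2)\le2,\qquad\psi=Cs(\eta+w^{-1/2}),$$
where the expectation is over $X$ and the $A_t,B_t$. By Fubini's theorem we can fix the $A_t,B_t$ so that the same bound holds over $X$ alone. This choice does not depend on $U$.

**Approximating a Gaussian matrix.** Let $G$ be $N\times n$ with i.i.d. $N(0,1/N)$ entries and tiles $G_{ij}$. Draw independent uniform signs $\xi_{ij}$ and put $X_{ij}=\xi_{ij}G_{ij}$. The $X_{ij}$ are i.i.d. and independent of the signs. Set $\widehat G_{ij}=\xi_{ij}Q(X_{ij})$, which has the required form after absorbing $s$ into $\alpha$.

The error $E=\widehat G-G$ has tiles $\xi_{ij}(Q(X_{ij})-X_{ij})$. We compare it with the $(N/w)\times(n/w)$ scalar matrix $\Xi$ whose entries are $\xi_{ij}e(X_{ij})$.

Expand $\operatorname{tr}(E^\top E)^k$ over closed walks on tile indices. For each walk, the product of signs has expectation 0 or 1. The trace of the product of tiles is at most $w$ times the product of their norms. Therefore
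$$\mathbb E\|E\|^{2k}\le\mathbb E\operatorname{tr}(E^\top E)^k\le w\,\mathbb E\operatorname{tr}(\Xi^\top\Xi)^k\le n\,\mathbb E\|\Xi\|^{2k}.$$
Take $k=\lceil\log n\rceil\le2N/w$. By (F3),
$$\mathbb E\|\widehat G-G\|\le C\psi\sqrt{N/w}\le C(\eta+w^{-1/2}).$$

**Approximating an arbitrary $U$.** The matrix $F=UG^\top$ also has i.i.d. $N(0,1/N)$ entries. The same argument gives $\widehat F$ with the same error bound. Choose $\kappa,w_0$ large and $\eta$ small, all absolute. By Markov's inequality and (F3), with positive probability
$$\|\widehat F-F\|,\quad\|\widehat G-G\|,\quad\|G^\top G-I\|$$
are all at most $1/100$. No independence between these events is needed. Since $FG=UG^\top G$, on their intersection $\|\widehat F\widehat G-U\|\le1/4$. ∎

**Proof of Theorem 1.** Let $q$ be the largest power of two with $q\le L^{1/400}$. Then $w\le L^{1/3}\le n^{1/3}$ and $\log q\ge c\log L$. Pad with zeros so that $w$ divides $n$. Apply Lemma 3 to the set from Lemma 1 with $\delta=1/10$.

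Each factor has $\kappa n^2/w^2\ge w$ tiles, and $Tp\le Cw^2/\log q$. By (4), the product $\widehat F\widehat G$ is computed by a fixed layer of size $O(n^2/\log L)$. Its trainable depth is at most $4\ell+2\le L$.

Let $\|W\|\le1$, and let $U$ be an orthogonal polar factor of $W$. The singular values of $W$ lie in $[0,1]$, so $\|W-U/2\|\le1/2$. Hence
$$\|W-\widehat F\widehat G/2\|\le5/8.$$
Multiply the residual by $8/5$ and repeat. After $r=\lceil\log(1/\varepsilon)/\log(8/5)\rceil$ rounds,
$$\Big\|W-\frac12\sum_{j=0}^{r-1}(5/8)^j\,\widehat F_j\widehat G_j\Big\|\le\varepsilon.$$
The coefficients are fixed and the $r$ copies run in parallel. The size grows by a factor $O(r)$, and the trainable depth is unchanged. Every parameter is an integer of absolute value less than $q$. ∎

**Proof of Theorem 4.** In this proof only, set $\ell=\lfloor L/3\rfloor$, $w=2^\ell\le n^{1/3}$ and $q=\lfloor\sqrt\ell\rfloor$. Index coordinates by $\{0,1\}^\ell$. A *butterfly* is $V=D_\ell\cdots D_1$, where $D_i$ rotates each pair of coordinates that differ only in bit $i$. It has $p=\ell w/2$ angles, and their sines and cosines are the parameters.

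Restrict the angles to $\{j/\sqrt\ell:1\le j\le q\}$. Greedy selection gives $M\ge(q/4)^{p/2}$ words of angles at pairwise Hamming distance at least $p/2$. We show that their butterflies are separated.

A butterfly has exactly one path from each input to each output. Writing $\circ$ for the entrywise product,
$$\langle V,V'\rangle=\mathbf 1^\top(D_\ell\circ D_\ell')\cdots(D_1\circ D_1')\mathbf 1.$$
For angles $\varphi,\varphi'\in(0,1]$, the corresponding $2\times2$ block of $D_i\circ D_i'$ has diagonal entries $\cos\varphi\cos\varphi'$ and off-diagonal entries $\sin\varphi\sin\varphi'$. It equals $\cos(\varphi-\varphi')$ times a doubly stochastic matrix.

Run the Markov chain defined by these stochastic matrices from a uniform start. Then $\langle V,V'\rangle/w$ is the expected product of the factors $\cos(\varphi-\varphi')$ along its path. The chain is uniform at every step. So the number $K\in[0,\ell]$ of visited rotations with $\varphi\ne\varphi'$ has mean at least $\ell/2$. Each such rotation contributes a factor of at most $e^{-1/(2\ell)}$. Bounding the exponential by its chord,
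$$\frac{\langle V,V'\rangle}{w}\le\mathbb Ee^{-K/(2\ell)}\le1-\frac{1-e^{-1/2}}2<\frac78.$$
Butterflies are orthogonal, so the set is separated.

Apply Lemma 3, which gives $T\le Cw/(\ell\log\ell)$. The butterflies and gains cost $O(n^2Tp/w^2)=O(n^2/\log L)$ in total. Apply each $B_t$ once per column of tiles. Apply each $A_t$ once per row of tiles, after summing along that row. With ordinary multiplication these steps cost $O((n/w)Tw^2)=O(n^{5/3})$.

The trainable depth is at most $2(\ell+1)\le L$. The refinement in the proof of Theorem 1 completes the argument. ∎

### A.5 Lower bounds

**Lemma 4.** *Let $W$ be an $n\times n$ standard Gaussian matrix. Suppose a layer with $P\le n^2$ parameters and trainable depth at most $L$, where $L\ge1$, satisfies*
$$\mathbb E\inf_\theta\|W-\widehat W(\theta)\|_F^2\le\sigma^2n^2.$$
*If $0<\zeta<1-\sigma$ and $h=\log\frac1{\sigma+\zeta}$, then $P\ge1$ and*
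$$\frac{n^2}P\le\frac2h\left(\log\frac{24eL}{\zeta^2}+\log\frac2h\right).$$

*Proof.* A layer with $P=0$ has error at least $n^2$, so $P\ge1$. Clip each entry of $\widehat W(\theta)$ to $[-1/\zeta,1/\zeta]$ and round it to a nearest multiple of $\zeta$. Let $\mathcal Q$ be the set of resulting matrices. Each rounded entry is determined by comparisons with at most $3/\zeta^2$ thresholds. By (F5),
$$|\mathcal Q|\le\left(\frac{24eLn^2}{\zeta^2P}\right)^P. \tag{7}$$

Clipping is 1-Lipschitz. It moves a standard Gaussian $g$ by at most $\zeta g^2/4$, which has $L^2$ norm at most $\zeta/2$. Rounding moves each entry by at most $\zeta/2$. Hence
$$\mathbb E\operatorname{dist}_F(W,\mathcal Q)^2\le(\sigma+\zeta)^2n^2,$$
and (F6) gives $\log|\mathcal Q|\ge n^2h$.

With $x=n^2/P$, this and (7) give $xh\le\log(24eL/\zeta^2)+\log x$. Now use $\log x\le xh/2+\log(2/h)$. ∎

**Proof of Theorem 2.** (a) We may assume $P<n^2$. Add one parameter that scales all outputs. The new layer has $P+1$ parameters and trainable depth at most $L+1$. It approximates every $W$ to spectral error $\varepsilon\|W\|$. For Gaussian $W$, its expected squared Frobenius error is at most $n\varepsilon^2\,\mathbb E\|W\|^2\le(3\varepsilon)^2n^2$.

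Apply Lemma 4 with $\sigma=3\varepsilon$ and $\zeta=\varepsilon$. Here $h\ge\max\{2,\frac12\log(1/\varepsilon)\}$, which gives the claimed bound for $P+1$. A universal layer has $P\ge1$, so the bound holds for $P$ after halving $c$.

(b) Suppose that $s$ edges suffice for every $W$ of norm at most 1. We may assume $s<n^2$. Treat every edge weight as a parameter and add one scaling parameter as above.

Delete internal nodes with no incoming edges, repeatedly. At most $s+2n$ nodes remain, so there are at most $((s+2n)^2+1)^s\le(10n^4)^s$ graphs. For each graph, (7) with $L=P=s+1$ gives at most $(24en^2/\varepsilon^2)^{s+1}$ rounded matrices. Apply the argument of Lemma 4 to the union of these sets. It gives $Cs\log(n/\varepsilon)\ge n^2h$, as required. ∎

### A.6 Quantization with SST: proof of Theorem 3

Fix a small $\delta>0$, to be chosen in terms of $R$ and $\eta$. Choose $q$ from $L$ as in the proof of Theorem 1, and take $\mathcal C$ from Lemma 1. Below, $o(1)$ refers to $q\to\infty$ with $R,\delta$ fixed.

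For tiles write $|X|=\|X\|_F/\sqrt w$. Put $\rho=\sqrt{2\log M}/w$, which is $o(1)$ by (2).

**Lemma 5.** *Let $|F|=1$ and $\|F\|\le\sqrt q/\delta$. Let $A$ have i.i.d. $N(0,1/w)$ entries, and let $B$ be independent and uniform in $SO(w)$. Put $Y=AVB$, where $V\in\mathcal C$ maximizes $\langle AVB,F\rangle$. For $q\ge q_0(\delta)$,*
$$|\mathbb EY/\rho-F|\le3\sqrt\delta,\qquad\mathbb E|Y|^2\le(1+\delta)^2,\qquad\mathbb E\|Y\|^4\le C.$$

*Proof.* The last two bounds follow from $\|V\|\le1+\delta$ and (F3).

Given $B$, the variables $g_V=\langle AVB,F\rangle$ are centered and jointly Gaussian, with covariances
$$\mathbb E_A\,g_Vg_{V'}=\frac1w\operatorname{tr}\big(VBF^\top FB^\top V'^\top\big).$$
The variances are at least 1, because the singular values of $V$ are at least 1.

For $V\ne V'$, the covariance has mean $\langle V,V'\rangle/w\le\delta$ over $B$. Its Lipschitz constant in $B$ is at most
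$$8\|F^\top F\|_F/w\le8\sqrt{q/w}/\delta.$$
By (F1), it exceeds $2\delta$ with probability at most $2\exp(-c\delta^4w^2/q)$. By (2) and a union bound, with probability $1-o(1)$ no pair exceeds $2\delta$.

On that event we apply (F2) with $\sigma^2=1-2\delta$. Off it, $\mathbb E_A\max g_V\ge0$. Therefore
$$\langle\mathbb EY,F\rangle\ge(1-3\delta)\rho w.$$

For any fixed $Q$ with $|Q|=1$, each $\langle AVB,Q\rangle$ has conditional variance at most $(1+\delta)^2$. By (F2), $\langle\mathbb EY,Q\rangle\le(1+\delta)\rho w$. Thus $|\mathbb EY|\le(1+\delta)\rho$, and
$$|\mathbb EY/\rho-F|^2\le(1+\delta)^2-2(1-3\delta)+1\le9\delta.\qquad∎$$

**Construction.** We use $J$ stages of $T$ terms each, where
$$J=\lfloor(1-4\delta)\,2R\log2/\delta\rfloor,\qquad T=\lceil\delta/\rho^2\rceil.$$
Draw independent pairs $(A_{jt},B_{jt})$ as in Lemma 5. A tile has the form
$$\widehat X=\frac{\delta}{\rho T}\sum_{j=0}^{J-1}u_j\sum_{t=1}^TY_{jt},\qquad Y_{jt}=A_{jt}V_{jt}B_{jt},\qquad u_j\in\frac{\{0,\dots,q-1\}}{\sqrt q}.$$
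This is (3) with $JT$ terms and $b$-bit gains tied within each stage.

After a fixed rescaling, the target tile $X$ has i.i.d. $N(0,1/w)$ entries. Set $F_0=X$. Call $F_j$ *regular* if $|F_j|\ge\delta$ and $\|F_j\|<\sqrt q$.

- If $F_j$ is regular, put $u_j=\lfloor\sqrt q\,|F_j|\rfloor/\sqrt q$ and select each $V_{jt}$ by Lemma 5 for the target $F_j/|F_j|$.
- Otherwise, put $u_j=0$ and take any fixed $V_{jt}\in\mathcal C$.

Let $\bar Y_j=\mathbb E[Y_{jt}\mid F_j]$, and define
$$F_{j+1}=(1-\delta)F_j-\frac{\delta u_j}{\rho T}\sum_t(Y_{jt}-\bar Y_j).$$
Summing over $j$ gives
$$X-\widehat X=F_J+\delta\sum_{j<J}\Delta_j,\qquad\Delta_j=F_j-u_j\bar Y_j/\rho. \tag{8}$$

**The main term.** Given $F_j$, the $T$ summands are independent and centered. Since $u_j\le|F_j|$ and $\rho^2T\ge\delta$,
$$\mathbb E|F_{j+1}|^2\le\big((1-\delta)^2+\delta(1+\delta)^2\big)\,\mathbb E|F_j|^2\le e^{-\delta(1-4\delta)}\,\mathbb E|F_j|^2. \tag{9}$$
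Also $\mathbb E|F_0|^2=1$.

**The remaining terms.** By (F4) and $u_j\le\|F_j\|$,
$$\mathbb E\|F_{j+1}\|^4\le C(\log w)^2\,\mathbb E\|F_j\|^4.$$
The number $J$ is fixed and $\log w=126\log q$. Hence $\mathbb E\|F_j\|^4=o(q)$ for all $j\le J$.

If $F_j$ is regular, Lemma 5 gives $|\Delta_j|\le q^{-1/2}+3\sqrt\delta\,|F_j|$. Otherwise $|\Delta_j|=|F_j|\le\delta+\|F_j\|^2/\sqrt q$. So $(\mathbb E|\Delta_j|^2)^{1/2}\le5\sqrt\delta$ for large $q$. By (8) and (9),
$$\big(\mathbb E|X-\widehat X|^2\big)^{1/2}\le e^{-J\delta(1-4\delta)/2}+7R\sqrt\delta.$$

The right side tends to $2^{-R}$ as $\delta\to0$. Choose $\delta$ so that it is at most $2^{-R}+\eta/2$ and $J\ge1$. By Fubini's theorem, fix the pairs $(A_{jt},B_{jt})$ so that this bound holds over $X$ alone. All tiles have the same law, so this one choice serves them all.

If $w$ does not divide $n$, pad $W$ with independent Gaussian entries. This changes $n$ by a factor $1+o(1)$. Inequality (5) follows for large $q$.

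**Memory and size.** We have $bp\le\log M/((1-\delta)\log2)$. For large $q$ we also have $T\log M\le(1+\delta)\delta w^2/2$. The number of bits per tile is therefore
$$b(JTp+J)\le\frac{(1-4\delta)(1+\delta)}{1-\delta}Rw^2+bJ\le(1-2\delta+o(1))\,Rw^2.$$
Thus $bP\le Rn^2$, padding included. There are at least $w$ tiles, so (4) gives size $O(P)=O(Rn^2/\log L)$ and trainable depth at most $2\ell+1\le L$.

**Converse.** The bound for $2^{Rn^2}$ parameter settings is (F6). The bound on $P$ is immediate if $P>n^2$. Otherwise it is Lemma 4 with $\sigma=2^{-R}+\eta$ and $\zeta=(1-\sigma)/2$. ∎
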